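\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\sph{\mathbb{S}^{d-1}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\s{\sigma}
\def\HH{\mathfrak{H}}
\def\dd{\mathfrak{d}}
\def\one{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\dist{\operatorname{dist}}
\def\proj{\operatorname{Proj}}

\begin{document}
\title{Deep Convolutional Neural Networks on Spheres:\\
Asymptotically Optimal Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep convolutional neural network followed by downsampling generates a linear space of functions.
Fang, Feng, Huang and Zhou approximated each function in the Sobolev space $W^r_\infty(\sph)$ from such a space
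at the rate $J^{-\min\{r/(2(d-1+\tau)),1/2\}}$, where $\tau>0$, using a network of depth $J$ adapted to that function.
We prove that, in the same architecture, one network serves all targets and is asymptotically as good as
any linear space of the same dimension. For every $r>0$ and $1\le p\le\infty$, its worst-case $L_p$ error on
the unit ball of $W^r_p(\sph)$ is $1+o(1)$ times the Kolmogorov width. Thus the rate $J^{-r/(d-1)}$ is attained
with the best constant possible for a fixed network, with $O(J)$ parameters and without fully connected layers.
For $p=2$ the constant is explicit. The proof localizes almost extremal subspaces, and then computes all their
basis functions in parallel in a single channel.
\end{abstract}

\section{Introduction}

{\bf Deep learning} owes much of its success to the features computed by convolutional layers \cite{KSH}.
Such features are often computed once and then reused, with only a final linear layer fitted to each new task.
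It is natural to ask how good the resulting linear space of functions can be.

Let $\s(u)=\max\{u,0\}$ act on vectors entry by entry. A fully connected layer sends $v$ to $\s(Fv-b)$ with an
arbitrary matrix $F$. In the {\bf deep convolutional neural networks} (CNNs) studied by Zhou \cite{Zhou1,Zhou2},
the matrix comes from a filter of length $S$, that is, a sequence $w$ supported in $\{0,\dots,S\}$.
We extend vectors by zero to sequences on $\ZZ$, write $(w*v)_i=\sum_k w_{i-k}v_k$, and let $\delta_k$ be the unit
sequence at $k$. A CNN of depth $J$ has widths $d_j=d+jS$ and layers $h^{(0)}(x)=x\in\RR^d$,
\begin{equation}\label{cnn}
h^{(j)}(x)=\s\big(T^{(j)}h^{(j-1)}(x)-b^{(j)}\big)\in\RR^{d_j},\qquad j=1,\dots,J,
\end{equation}
where $T^{(j)}=(w^{(j)}_{i-k})$ is the $d_j\times d_{j-1}$ matrix of convolution with a filter $w^{(j)}$.

\begin{definition}
Put $m_J=\lfloor (d+JS)/d\rfloor$. {\bf Downsampling} keeps every $d$-th entry of $v\in\RR^{d_J}$, and gives
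$\mathfrak D_d(v)=(v_{id})_{i=1}^{m_J}$.
\end{definition}

Fang, Feng, Huang and Zhou \cite{FFHZ} append two fully connected layers,
\[
h^{(J+1)}=\s\big(F^{(J+1)}\mathfrak D_d(h^{(J)})-b^{(J+1)}\big),\qquad
h^{(J+2)}=\s\big(F^{(J+2)}h^{(J+1)}-b^{(J+2)}\big),
\]
the second of width $m_J$. The hypothesis space of the network is
\begin{equation}\label{hyp}
\HH_J=\big\{c\cdot h^{(J+2)}-A:\ c\in\RR^{m_J},\ A\in\RR\big\},
\end{equation}
a linear space of functions on the unit sphere $\sph$ of dimension at most $m_J+1$.
Their main theorem concerns $0<r\ne d-1$ and small $\tau>0$. It provides, for each $f\in W^r_\infty(\sph)$, a network
with at most $(3S+5)J+4$ parameters and some $\hat f\in\HH_J$ such that
\begin{equation}\label{old}
\|f-\hat f\|_\infty\le C J^{-\min\{\frac{r}{2(d-1+\tau)},\frac12\}}\|f\|_{W^r_\infty}.
\end{equation}

Here we choose the network before $f$ and determine the smallest possible worst-case error up to a factor $1+o(1)$.
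A general space of dimension $m_J+1$ is subject to no structural constraint, whereas $\HH_J$ is produced by short
filters in one channel. It turns out that this constraint costs nothing asymptotically.

\section{Main Results on Rates of Approximation}

Throughout, $d\ge3$ and $2\le S\le d$. We call a network {\bf admissible} if it has the form used in \cite{FFHZ}.
This means that
\begin{equation}\label{bias}
b^{(j)}_{S+1}=\dots=b^{(j)}_{d_j-S},\qquad j=1,\dots,J,
\end{equation}
and that, for some $N\in\NN$ and $\Theta\in\RR^{2N+3}$, the matrices $F^{(J+1)}$ and $F^{(J+2)}$ are block diagonal
with $m_J$ blocks equal to $\one_{2N+3}=(1,\dots,1)^T$ and to $\Theta^T$, respectively.
If $\Theta=(1,0,\dots,0)^T$ and $b^{(J+1)},b^{(J+2)}$ vanish, then $h^{(J+2)}=\mathfrak D_d(h^{(J)})$ for any $N$, and
the last two layers can be deleted. We call such an admissible network {\bf purely convolutional}.

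For a subspace $V\subset L_p(\sph)$, let
\[
E_{r,p}(V)=\sup_{\|f\|_{W^r_p}\le1}\ \inf_{g\in V}\|f-g\|_p,\qquad
\dd_m=\inf_{\dim V\le m}E_{r,p}(V).
\]
The Sobolev norm is recalled in Section~\ref{sec:sph}. The number $\dd_m$ is the {\bf Kolmogorov width} of the
Sobolev unit ball. By \eqref{hyp}, every admissible network of depth $J$ satisfies
\begin{equation}\label{lower}
E_{r,p}(\HH_J)\ge\dd_{m_J+1},
\end{equation}
however large $N$ is. The first theorem says that this bound is asymptotically attained.

\begin{thm}\label{thm1}
Let $r>0$ and $1\le p\le\infty$. The limit $\omega=\lim_{m\to\infty}m^{r/(d-1)}\dd_m$ exists and lies in $(0,\infty)$.
There are purely convolutional networks of depths $J=1,2,\dots$ such that, as $J\to\infty$,
\[
E_{r,p}(\HH_J)=(1+o(1))\,\dd_{m_J+1}=(\omega+o(1))\Big(\frac{d}{SJ}\Big)^{\frac r{d-1}}.
\]
The network of depth $J$ has at most $(3S+3)J+2$ parameters. Only its $m_J+1$ output coefficients depend on the
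target function.
\end{thm}

\begin{remark}
For $p=\infty$ this improves \eqref{old} for every $r$, within the same architecture and parameter budget.
By \eqref{lower}, the least depth at which one admissible network reaches accuracy $\epsilon$ on the whole unit ball is
\[
(1+o(1))\,\frac dS\Big(\frac{\omega}{\epsilon}\Big)^{\frac{d-1}{r}},\qquad \epsilon\to0.
\]
The depths obtained in \cite{FFHZ} are $O(\epsilon^{-2(d-1+\tau)/r})$ for $r<d-1$ and $O(\epsilon^{-2})$ for $r>d-1$.
\end{remark}

The networks in Theorem~\ref{thm1} depend on $r$ and $p$. The second theorem gives networks that need neither.

\begin{thm}\label{thm2}
There are purely convolutional networks of depths $J=1,2,\dots$ and linear operators $U_J:L_1(\sph)\to\HH_J$,
depending only on $d$, $S$ and $J$, such that for all $r>0$ and $1\le p\le\infty$,
\[
\|f-U_Jf\|_p\le CJ^{-\frac r{d-1}}\|f\|_{W^r_p},\qquad f\in W^r_p(\sph),
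\]
with $C$ independent of $J$ and $f$. For $p=2$ the same networks attain the optimal constant for every $r>0$:
\begin{equation}\label{L2}
\lim_{J\to\infty}J^{\frac r{d-1}}E_{r,2}(\HH_J)=\omega\Big(\frac dS\Big)^{\frac r{d-1}}
=\Big(\frac{2d}{S\,(d-1)!}\Big)^{\frac r{d-1}}.
\end{equation}
\end{thm}

\begin{remark}
The constant in \eqref{L2} is asymptotic to $(e/d)^r$ as $d\to\infty$. On $\mathbb S^2$, the least depth of a fixed
network with $L_2$ accuracy $\epsilon$ is $(1+o(1))(3/S)\epsilon^{-2/r}$.
\end{remark}

\section{Spherical Analysis for Fixed Deep CNNs}\label{sec:sph}

This section states the ingredients of the proof. We write $D=d-1$. The letters $c$ and $C$ denote positive constants
that may change from line to line and never depend on $J$, $m$, $n$ or $f$.

\subsection{Spherical harmonics and Sobolev spaces}

We refer to \cite{DaiXu} for the following facts. The norms $\|\cdot\|_p$ are taken with respect to normalized surface measure.
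Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, with orthogonal projection $\proj_k$ and reproducing
kernel $Z_k(x,y)$. This kernel is a polynomial of degree $k$ in $\langle x,y\rangle$, and
$|Z_k(x,y)|\le Z_k(x,x)=\dim\mathcal H_k$. With $\Pi_n=\bigoplus_{k\le n}\mathcal H_k$,
\[
\dim\mathcal H_k\sim\frac{2k^{D-1}}{(D-1)!},\qquad \dim\Pi_n\sim\frac{2n^D}{D!},\qquad \dim\Pi_n\ge(n+1)^2 .
\]
The Laplace--Beltrami operator $\Delta_0$ acts on $\mathcal H_k$ as $-\lambda_k$, where $\lambda_k=k(k+d-2)$.
As in \cite{FFHZ}, $\|f\|_{W^r_p}=\|(I-\Delta_0)^{r/2}f\|_p$, the power being taken in the sense of distributions.

Fix a smooth function $\xi$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and let
$L_nf=\sum_k\xi(k/n)\proj_kf\in\Pi_{2n}$. We use two known estimates. For (i) see \cite[Lemma 1]{FFHZ} and \cite{WLSW};
for (ii) see \cite{BrownDai} and \cite[Section 2.6]{DaiXu}.

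\begin{lem}\label{known}
{\rm(i)} For $r>0$, $1\le p\le\infty$ and $n\in\NN$, we have $\|f-L_nf\|_p\le Cn^{-r}\|f\|_{W^r_p}$.

{\rm(ii)} For each compact interval in $(0,\infty)$ there are $C$ and $j$ such that every smooth $\varphi$ supported
in that interval satisfies
\[
\Big|\sum_k\varphi(k/n)Z_k(x,y)\Big|\le C\|\varphi\|_{C^j}\,n^D(1+n|x-y|)^{-D-1},\qquad x,y\in\sph,\ n\in\NN.
\]
\end{lem}

Part (i) with $n=1$ also gives $\|f\|_p\le C\|f\|_{W^r_p}$. The next lemma is classical as well
(compare \cite{SW} and \cite{BrownDai}). Short proofs are included in Section~\ref{sec:proof}.

\begin{lem}\label{poly}
{\rm(i)} Let $m=\dim\Pi_n$. There are a polynomial $\zeta$ of degree at most $n$ with $|\zeta|\le1$ on $[-1,1]$, points
$y_i\in\sph$ and linear functionals $c_i$ such that
\[
g=\sum_{i=1}^mc_i(g)\,\zeta(\langle\cdot,y_i\rangle),\qquad \sum_{i=1}^m|c_i(g)|\le m^2\|g\|_1,\qquad g\in\Pi_n .
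\]
{\rm(ii)} For each $m\in\NN$, the unit ball of $W^r_p$ contains the $L_p$ ball of radius $cm^{-r/D}$ of a subspace of
dimension $m+1$. Moreover, $cm^{-r/D}\le\dd_m\le Cm^{-r/D}$.
\end{lem}

\subsection{Almost extremal subspaces and localization}

For $p\ne2$ we have no description of the subspaces that attain $\dd_m$. We show that they can be replaced, with
arbitrarily small loss, by spaces spanned by simple functions. Let $H(u)=\prod_{l=1}^d\s(1-|u_l|)$ for $u\in\RR^d$.
The integer translates of this hat function form a partition of unity.

\begin{definition}
Let $s\in\NN$. Functions $\phi_1,\dots,\phi_m$ on $\sph$ form an {\bf $s$-atomic system} if there are a number
$0<\alpha\le m$ and a polynomial $\zeta$ of degree at most $\sqrt m$, with $|\zeta|\le1$ on $[-1,1]$, such that
\begin{equation}\label{atom}
\phi_i(x)=a_{i0}\,\zeta(\langle x,y_i\rangle)+\sum_{j=1}^sa_{ij}H\big(\alpha(x-z_{ij})\big)
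\end{equation}
for some $a_{ij}\in[-1,1]$, $y_i\in\sph$ and $z_{ij}\in[-2,2]^d$.
\end{definition}

Put $\omega_*=\liminf_{m\to\infty}m^{r/D}\dd_m$. By Lemma~\ref{poly}, $0<\omega_*<\infty$.

\begin{lem}\label{local}
Let $\omega'>\omega_*$. There are $s$ and $C$ such that, for every sufficiently large $m$, some $s$-atomic system
$\phi_1,\dots,\phi_m$ has the following property. For each $f$ with $\|f\|_{W^r_p}\le1$ there are coefficients $c_i$ with
\[
\Big\|f-\sum_{i=1}^mc_i\phi_i\Big\|_p\le\omega'm^{-r/D},\qquad\sum_{i=1}^m|c_i|\le Cm^2 .
\]
\end{lem}

\subsection{Generating atomic systems by deep CNNs}

A network needs about $dm/S$ layers merely to have $m$ downsampled outputs. The next lemma shows that $o(m)$ further
layers suffice to make these outputs span a very accurate copy of any atomic system.

\begin{lem}\label{generate}
Let $s\in\NN$. There is $C=C(s,d,S)$ such that, for every $m\ge C$ and every $s$-atomic system $\phi_1,\dots,\phi_m$,
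some purely convolutional network of depth
\[
J\le\frac dS\,m+Cm^{11/12}
\]
has functions $\hat\phi_i\in\HH_J$ with $\|\phi_i-\hat\phi_i\|_\infty\le2^{-m^{1/5}}$ for all $i$.
\end{lem}

\section{Comparison with Related Work}

The closest earlier result is due to Feng, Huang and Zhou \cite{FHZ}. They replaced the random sampling of \cite{FFHZ}
by cubature and obtained the order $J^{-r/(d-1)}$ in $L_p$, so this exponent in the depth is theirs.
What is new here is the optimal constant, and the fact that $O(J)$ parameters and no fully connected layer suffice for all $r$.

In \cite{FFHZ,FHZ} the convolutional layers act affinely on $\sph$, and the fully connected layers supply a spline.
That approach needs $N$ to grow faster than $J$ when $r$ is large. Indeed, on the circle
$(\cos\vartheta,\sin\vartheta,0,\dots,0)$ such a network has $O(NJ)$ breakpoints. It therefore lies in the span of
$1,\cos\vartheta,\sin\vartheta$ on an arc $[\vartheta_0,\vartheta_0+3t]\subset[\pi/8,3\pi/8]$ with $t\ge c/(NJ)$.
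The functional
\[
g\mapsto g(\vartheta_0+3t)-(1+2\cos t)\big(g(\vartheta_0+2t)-g(\vartheta_0+t)\big)-g(\vartheta_0)
\]
vanishes on that span. On $\cos2\vartheta$ it equals $4\sin t\,(\cos t-\cos2t)\sin(2\vartheta_0+3t)\ge ct^3$.
Hence the uniform error for $x_1^2-x_2^2$ is at least $c(NJ)^{-3}$. Our construction uses the nonlinearity of the
convolutional layers themselves.

Other work changes the architecture or restricts the smoothness. Lei et al.\ \cite{Lei} use a power of $\s$ in a fully
connected layer. Zhou and Shi \cite{ZhouShi} obtain the classical order on manifolds with a growing number of fully
connected layers and the squared ReLU. On $[0,1]^d$, the order $J^{-r/d}$ is proved for $r<(d+3)/2$ by Yang and Zhou
\cite{YangZhou} and, with several channels and a norm constraint, by Yang, Feng and Zhou \cite{YFZ}. Shallow networks
with fixed inner weights on spheres are studied in \cite{LMX,LiMaoXu}. To our knowledge, these results concern orders
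of approximation and do not identify an optimal constant.

Faster rates are possible when the hidden layers depend discontinuously on $f$. The exponent then doubles for fully
connected networks \cite{Yar18,Siegel}, and such rates have been transferred to CNNs with repeated downsampling
\cite{SJLH,YangFan}. Our theorems do not compete with those rates. By \eqref{lower}, no fixed network can have them.
Nor can a method that selects $O(J)$ parameters continuously in $f$: by \cite[Theorem 3.1]{DHM}, a method with $m$
continuous parameters has worst-case error at least the radius of the ball in Lemma~\ref{poly}(ii).

Several tools below are borrowed. The factorization of filters, and the use of large biases to keep layers affine, come
from \cite{Zhou1}. Approximate multiplication comes from \cite{Yar17}. Storing data in the digits of one number goes
back to \cite{BMM}. Cutting a domain into cubes and counting per unit volume is familiar from Weyl's law and from
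\cite{KT}. We do not know a reference for the existence of the limit $\omega$ when $p\neq2$, and we prove it here.

\section{Proof of the Main Results}\label{sec:proof}

We prove Lemmas~\ref{poly}, \ref{local} and \ref{generate} in turn, and then combine them.

We shall use Schur's test: if the absolute value of a kernel has integral at most $C$ in each variable, then the integral
operator has norm at most $C$ on every $L_p$. For fixed $x\in\sph$, the distance $t=|x-y|$ has a density proportional to
$t^{D-1}(1-t^2/4)^{(D-2)/2}\le t^{D-1}$. So an operator on $L_p(\sph)$ with kernel $n^D\kappa(n|x-y|)$ has norm at most
\begin{equation}\label{schur}
C\int_0^\infty|\kappa(t)|\,t^{D-1}dt .
\end{equation}
We also put $\varrho_n(u)=n^{-2}+u\big(u+(d-2)/n\big)$, so that $\varrho_n(k/n)=(1+\lambda_k)/n^2$.

\subsection{Proving the lemma on spherical polynomials}

\begin{proof}[Proof of Lemma~\ref{poly}]
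(i) Choose $y_1,\dots,y_m$ to maximize the absolute value of the interpolation determinant of $\Pi_n$.
By Cramer's rule, the Lagrange basis $\mathcal L_1,\dots,\mathcal L_m$ satisfies $|\mathcal L_i|\le1$.
Define $\zeta$ by $m\,\zeta(\langle x,y\rangle)=\sum_{k\le n}Z_k(x,y)$. Interpolation in $y$ gives
$\zeta(\langle x,y\rangle)=\sum_i\zeta(\langle x,y_i\rangle)\mathcal L_i(y)$. Integrating against $mg(y)$ proves (i) with
$c_i(g)=m\int g\mathcal L_i$.

(ii) Let $\psi$ be smooth, supported in $[1/2,3]$ and equal to $1$ on $[1,2]$. Lemma~\ref{known}(ii) with
$\varphi=\psi\varrho_n^{r/2}$, together with \eqref{schur}, shows that $\|g\|_{W^r_p}\le Cn^r\|g\|_p$ for
$g\in\bigoplus_{n\le k\le2n}\mathcal H_k$. This space has dimension at least $cn^D$, which proves the first claim.
A ball in a subspace of dimension $m+1$ has $m$-width equal to its radius \cite[Chapter II]{Pinkus}, so
$\dd_m\ge cm^{-r/D}$. The upper bound follows from Lemma~\ref{known}(i).
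\end{proof}

\subsection{Proving the lemma on localization}

Let $\cT_n=n^r(I-\Delta_0)^{-r/2}$. The unit ball of $W^r_p$ is $\{n^{-r}\cT_ng:\|g\|_p\le1\}$.
We first show that, at the scale $1/n$, this operator is essentially local and independent of $n$.

\begin{lem}\label{scale}
For each $\eta>0$ there is a compactly supported Lipschitz function $\kappa$ on $[0,\infty)$ such that, for all large $n$,
\[
\cT_n=\cR_n+\cA_n+\cE_n .
\]
Here $\cR_n$ maps into a space $\Pi_{n'}$ of dimension at most $\eta n^D$, $\cA_n$ has kernel $n^D\kappa(n|x-y|)$, and
$\cE_n$ has norm at most $\eta$ on $L_p$.
\end{lem}

\begin{proof}
For a large integer $a$ put $\psi(u)=\xi(u/a)-\xi(au)$. Split $\cT_n$ on each $\mathcal H_k$ according to
\[
1=\xi(ak/n)+\psi(k/n)+\big(1-\xi(k/(an))\big).
\]
The first part is $\cR_n$. It maps into $\Pi_{\lfloor2n/a\rfloor}$. The third part is $(I-L_{an})\cT_n$, which has norm at
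most $Ca^{-r}$. Fix $a$ so large that this norm is at most $\eta/2$ and the dimension bound holds for large $n$.

The middle part has the kernel
\[
\sum_k(\psi\varrho_n^{-r/2})(k/n)\,Z_k(x,y)=:n^D\kappa_n(n|x-y|),
\]
where we set $\kappa_n(t)=0$ for $t>2n$. Since $\psi$ is supported in $[1/a,2a]$, Lemma~\ref{known}(ii) gives
$|\kappa_n(t)|\le C(1+t)^{-D-1}$. If $\vartheta$ is the angle between $x$ and $y$, Laplace's integral
\cite[Section 4.10]{Szego} reads
\[
Z_k(x,y)=\dim\mathcal H_k\int_{-1}^1(\cos\vartheta+\mathrm i v\sin\vartheta)^k\,d\varpi(v),
\]
where $\varpi$ is the probability measure proportional to $(1-v^2)^{(d-4)/2}dv$. For $|x-y|=t/n$ with $t$ fixed, the
integrand is $e^{\mathrm ivtk/n}+O(1/n)$, uniformly in $v$ and $k\le2an$. Passing to the limit in a Riemann sum gives
\[
\kappa_n(t)\to\kappa_\infty(t):=\frac2{(D-1)!}\int_0^\infty\psi(u)u^{D-1-r}\int_{-1}^1e^{\mathrm ivtu}\,d\varpi(v)\,du .
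\]
By dominated convergence, $\kappa_n\to\kappa_\infty$ in $L_1(t^{D-1}dt)$. Choose a compactly supported Lipschitz function
$\kappa$ close to $\kappa_\infty$ in this space and apply \eqref{schur}.
\end{proof}

To prove Lemma~\ref{local}, we take an almost extremal subspace at one fixed scale, cut the sphere into almost flat cubes,
and reuse that subspace on many groups of cubes at each finer scale.

\begin{proof}[Proof of Lemma~\ref{local}]
Fix $\theta>\omega_*^{D/r}$ and $0<\eta<1$ such that
\begin{equation}\label{theta}
(1+6\eta)\theta_1^{r/D}<\omega',\qquad\text{where }\theta_1=(1+\eta)(\theta+\eta)+2\eta .
\end{equation}
Apply Lemma~\ref{scale}, and let $\rho\ge1$ be such that $\kappa$ vanishes on $[\rho,\infty)$. We transfer all functions by
dilation to the sphere $X_n=n\sph$ with its unnormalized surface measure, and write $\|\cdot\|$ for $L_p$ norms and operator
norms. Operator norms do not change. After a constant is absorbed into $\kappa$, the kernel of $\cA_n$ is $\kappa(|x-y|)$.

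\smallskip
{\it Step 1: smoothing.} For $0<\tau\le1$ and $\nu\in\ZZ^d$ put $H_\nu(x)=H(x/\tau-\nu)$, and let
\[
\cP g=\sum_\nu\frac{\int_{X_n}gH_\nu}{\int_{X_n}H_\nu}\,H_\nu ,
\]
where the sum runs over the hats that do not vanish identically on $X_n$. The kernel of $\cP$ is symmetric and nonnegative,
has integral $1$ in each variable, and vanishes at distances above $2\sqrt d\,\tau$. Hence $\|\cP\|\le1$. The kernel of
$\cA_n-\cP\cA_n$ is bounded by $2\sqrt d\,\tau\operatorname{Lip}(\kappa)$ and vanishes at distances above $\rho+2\sqrt d$.
By Schur's test we can fix $\tau$, independently of $n$, so that $\|\cA_n-\cP\cA_n\|\le\eta$.

\smallskip
{\it Step 2: cubes.} Let $R>2\rho$ and $0<\gamma<1$. Let $Q\supset Q'\supset Q''$ be the open cubes in $\RR^D$ centered at $0$
with half-sides $R$, $R-\rho$ and $R-2\rho$. By Vitali's covering theorem, finitely many disjoint caps of arbitrarily small
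radius cover all but a fraction $\gamma/2$ of $\sph$. Each cap projects orthogonally onto a ball in the tangent plane at its
center. If the caps are small, the inverse projections expand distances and areas by factors between $1$ and $1+\gamma$.

Dilate by $n$ and fill each ball with disjoint lattice translates of $Q$. For all large $n$ we obtain maps
$\Phi_j:Q\to X_n$, $j=1,\dots,M(n)$, with the same distortion bounds, whose images are disjoint and cover all but a fraction
$\gamma$ of $X_n$. In particular,
\begin{equation}\label{area}
\frac{1-\gamma}{1+\gamma}\,|X_n|\le M(n)\,|Q|\le|X_n| .
\end{equation}
A projection does not increase distances and is injective on the corresponding hemisphere. So for large $n$, every point of $X_n$
within distance $\rho$ of $\Phi_j(Q')$ lies in $\Phi_j(Q)$, and every point within distance $\rho$ of $\Phi_j(Q'')$ lies in
$\Phi_j(Q')$.

Let $\Omega=\bigcup_j\Phi_j(Q')$. Call $H_\nu$ a {\it boundary hat} if it is nonzero at some point $x_\nu\in X_n\setminus\Omega$.
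The caps of radius $\tau$ about the points $x_\nu$ have area at least $c\tau^D$, have overlap bounded in terms of $d$, and avoid
all the sets $\Phi_j(Q'')$. The number of boundary hats is therefore at most $C\tau^{-D}(\gamma+\rho/R)n^D$, with $C$ depending
only on $d$. Fix $R$ so large that this is at most $\eta n^D$ for all small $\gamma$.

Let $\cB$ be the operator on $L_p(Q)$ with kernel $1_{Q'}(u)\kappa(|u-v|)$. Let $\cB^{\oplus M}$ act componentwise on the
$\ell_p$ sum $L_p(Q)^M$. With $\mathcal J_j$ the Jacobian of $\Phi_j$, define the contraction
\[
\mathcal C_n:L_p(X_n)\to L_p(Q)^{M(n)},\qquad(\mathcal C_ng)_j=\mathcal J_j^{1/p}\,(g\circ\Phi_j).
\]
Let $\mathcal C_n'$ be its isometric right inverse, obtained by extension by zero. For $x\in\Phi_j(Q')$, the value $\cA_ng(x)$
depends only on the restriction of $g$ to $\Phi_j(Q)$. Thus $1_\Omega\cA_n=\mathcal C_n'\big(\bigoplus_j\cB_j\big)\mathcal C_n$,
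where $\cB_j$ has the kernel
\[
1_{Q'}(u)\,\mathcal J_j(u)^{1/p}\,\kappa\big(|\Phi_j(u)-\Phi_j(v)|\big)\,\mathcal J_j(v)^{1-1/p}.
\]
This differs from the kernel of $\cB$ by $O(\gamma)$, uniformly in $u,v,j,n$. We now fix $\gamma$ so small that the bound on
boundary hats holds, $(1+\gamma)/(1-\gamma)<1+\eta$, and
\begin{equation}\label{model}
\big\|1_\Omega\cA_n-\mathcal C_n'\,\cB^{\oplus M(n)}\,\mathcal C_n\big\|\le\eta\qquad\text{for all large }n .
\end{equation}

\smallskip
{\it Step 3: one good scale.} Take $\theta'$ with $\omega_*^{D/r}<\theta'<\theta$. There are arbitrarily large $m_0$ with
$\dd_{m_0}<(\theta'/m_0)^{r/D}$. Fix one so large that $n_0=\lfloor(m_0/\theta')^{1/D}\rfloor$ satisfies $m_0\le\theta n_0^D$
and all the statements above hold for $n=n_0$. Since $\dd_{m_0}<n_0^{-r}$, there is a subspace $V$ of dimension at most
$\theta n_0^D$ with $\dist(\cT_{n_0}g,V)\le\|g\|$ for all $g$.

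Adding the range of $\cR_{n_0}$ to $V$ gives a space $V'$ with $\dist(\cA_{n_0}g,V')\le(1+\eta)\|g\|$. Put $M_0=M(n_0)$ and
$V_0=\mathcal C_{n_0}(1_\Omega V')$. Taking $g=\mathcal C_{n_0}'G$ and using \eqref{model}, we get
\[
\dist(\cB^{\oplus M_0}G,V_0)\le(1+2\eta)\|G\|,\qquad G\in L_p(Q)^{M_0}.
\]
A nearest point in $V_0$ has norm at most $2\|\cB\|\|G\|$, so its coordinates in a fixed basis are $O(\|G\|)$. Bounded functions
are dense in $L_p$. After perturbing and rescaling the basis, we therefore have at most $(\theta+\eta)n_0^D$ elements
$e_i\in L_p(Q)^{M_0}$, all bounded by $1$, such that each $G$ admits coefficients with
\begin{equation}\label{fixed}
\Big\|\cB^{\oplus M_0}G-\sum_ic_ie_i\Big\|\le(1+3\eta)\|G\|,\qquad|c_i|\le C\|G\| .
\end{equation}

\smallskip
{\it Step 4: all fine scales.} For large $m$ put $n=\lfloor(m/\theta_1)^{1/D}\rfloor$. Divide the $M(n)$ cubes into
$\lceil M(n)/M_0\rceil$ groups of at most $M_0$ cubes. By \eqref{area}, the number of groups is at most $(1+\eta)(n/n_0)^D$ when
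$n$ is large. Apply \eqref{fixed} to the components of $\mathcal C_ng$ in each group. For an incomplete group, fill the missing
components with zeros and discard them afterwards. The errors combine in $\ell_p$, so the factor $1+3\eta$ is preserved.

Applying $\mathcal C_n'$ and \eqref{model}, we obtain at most $(1+\eta)(\theta+\eta)n^D$ functions $v_i$ on $X_n$, independent of
$g$, such that each $g$ admits coefficients with
\[
\Big\|1_\Omega\cA_ng-\sum_ic_iv_i\Big\|\le(1+4\eta)\|g\|,\qquad|c_i|\le C\|g\| .
\]
Each $v_i$ is bounded by $1$ and supported in at most $M_0$ cubes. Hence $\cP v_i$ is a combination of at most $s$ hats with
coefficients in $[-1,1]$, where $s$ does not depend on $n$. By Step 1 and Lemma~\ref{scale},
\begin{equation}\label{final}
\Big\|\cT_ng-\cR_ng-\cP\big(1_{X_n\setminus\Omega}\cA_ng\big)-\sum_ic_i\cP v_i\Big\|\le(1+6\eta)\|g\| .
\end{equation}

Return to $\sph$, where the hats take the form $H(\alpha(x-z))$ with $\alpha=n/\tau\le m$ and $z\in[-2,2]^d$. Collect the
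functions $\cP v_i$, the boundary hats, and the basis of $\Pi_{n'}$ from Lemma~\ref{poly}(i). There are at most
$\theta_1n^D\le m$ of them, and $n'\le\sqrt m$. Padded with zero functions, they form an $s$-atomic system of size $m$, and their
span contains the three terms subtracted in \eqref{final}. For $f=n^{-r}\cT_ng$ with $\|g\|_p\le1$, the resulting error is at most
$(1+6\eta)n^{-r}$. By \eqref{theta}, this is at most $\omega'm^{-r/D}$ for large $m$.

It remains to bound the coefficients. On $X_n$ we have $\|g\|\le|X_n|^{1/p}\le Cm$, and $\sup|\cA_ng|\le C\|g\|$ by H\"older's
inequality. So each $\cP v_i$ and each boundary hat has a coefficient of size at most $Cm$. Finally,
$n^{-r}\cR_n=n^{-r}(\cT_n-\cA_n-\cE_n)$ is bounded on $L_p$ uniformly in $n$. By Lemma~\ref{poly}(i), the remaining coefficients
have absolute sum at most $Cm^2$.
\end{proof}

\subsection{Proving the lemma on generating atomic systems}

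Zhou \cite{Zhou1} proved that a sequence supported in $\{0,\dots,M\}$, $M\ge1$, is a convolution of at most
$\lceil M/(S-1)\rceil$ filters of length $S$. After adding factors $\delta_0$, it is a convolution of exactly $M$ filters.
We combine this with the following variant of his choice of biases.

\begin{lem}\label{linear}
Suppose that layers $1,\dots,j_0$ are given, where $j_0\ge0$. For $j_0<j\le j_1$, let $w^{(j)}$ be a filter and let $e^{(j)}$ be
a vector supported in $\{d_{j-1}+1,\dots,d_j\}$. Put $u^{(j_0)}=h^{(j_0)}$ and $u^{(j)}=w^{(j)}*u^{(j-1)}+e^{(j)}$.
For any $B\in\RR$ there are biases satisfying \eqref{bias} such that $h^{(j_1)}=\s(u^{(j_1)}+B\one)$ on $\sph$.
\end{lem}

\begin{proof}
Let $B_{j_0}=0$ and $B_{j_1}=B$. For $j_0<j<j_1$, let $B_j$ bound the absolute values of the entries of $u^{(j)}$ on $\sph$.
Take $b^{(j)}=B_{j-1}T^{(j)}\one-B_j\one-e^{(j)}$. By induction, the argument of $\s$ in layer $j$ is $u^{(j)}+B_j\one$.
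Rows $S+1,\dots,d_j-S$ of $T^{(j)}$ have equal sums and $e^{(j)}$ vanishes there, so \eqref{bias} holds.
\end{proof}

In particular, $M$ layers realize $h\mapsto\s(W*h)$ for any $W$ supported in $\{0,\dots,M\}$.

A {\it program} with $q$ registers and length $L$ is a map $\Psi:[0,\infty)^q\to[0,\infty)^q$ composed of $L$ instructions
\begin{equation}\label{instr}
v_k\leftarrow\s(v_k+\gamma v_l+\beta),\qquad k,l\in\{1,\dots,q\},\quad\gamma,\beta\in\RR,
\end{equation}
where $k=l$ is allowed. The next lemma runs many copies of one program at once. Its essential feature is that a register occupies
only $d$ positions of a layer, so that almost all downsampled entries are registers.

\begin{lem}\label{parallel}
There is $C=C(d,S)$ with the following property. Let $q\ge d^2S^2$, $M\in\NN$ and $\Gamma=(qM)^C$. There are matrices
$Y_i\in\RR^{d^2\times d}$ and $G_i\in\RR^{d\times d^2}$, $i=1,\dots,M$, with absolute row sums at most $\Gamma$ and $G_iY_i=I$,
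such that the following holds.

Let $\Psi$ be a program with $q$ registers and length $L\ge1$, let $\mathcal I_1,\dots,\mathcal I_M\subset[0,1]$ be intervals of
positive length, and let $\epsilon>0$. Then there are functions $t_i:\sph\to\mathcal I_i$ and a purely convolutional network of depth
\[
J\le\frac dS(M+1)(q+S)+CqL
\]
such that, for each $i$, every component of $\Psi(Y_ix+\Gamma\one,\,t_i(x),\,0,\dots,0)$ is within uniform distance $\epsilon$ of $\HH_J$.
\end{lem}

\begin{proof}
Let $P$ be the least multiple of $dS$ exceeding $dq$, so that $P\le d(q+S)$. For $i=1,\dots,M$, {\it block} $i$ consists of the
positions $iP+a$ with {\it offsets} $0\le a<P$. Offset $0$ will carry a large number, called the {\it marker}. The other offsets
divisible by $d$ are the registers. There are at least $q$ of them, and we may label them in any order.

\smallskip
{\it Step 1: sending $x$ to every block.} Put $J'=d^2S$, $J_0=(M+1)P/S$, and
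\[
W'=\sum_{l=1}^d\delta_{l(dS-1)},\qquad W=(\delta_0+\delta_S)^{*J_0}*W' .
\]
The sequence $W'*x$ is supported in $\{1,\dots,d^2S\}$. The linear forms $y_k=(W'*x)_{kS}$, $1\le k\le d^2$, satisfy
$y_{ld}=x_l$. Moreover, $(W*x)_{jS}$ is the coefficient of $z^j$ in
\begin{equation}\label{binom}
(1+z)^{J_0}\sum_{k=1}^{d^2}y_kz^k,\qquad 1\le j\le J_0+d^2 .
\end{equation}

Any $d^2$ of these coefficients determine $y\in\RR^{d^2}$. Indeed, if $d^2$ of them vanish, the polynomial \eqref{binom} has at most
$J_0$ nonzero coefficients $c_j$. The root $-1$ gives $\sum_jc_j(-1)^jj^\nu=0$ for $0\le\nu<J_0$, and this Vandermonde system forces
all $c_j$ to vanish.

Let $j_i=iP/S$ and $\mu_i=\binom{J_0}{j_i}$. It follows that the matrix
\[
\mathcal M_i=\bigg(\mu_i^{-1}\binom{J_0}{j_i+ad-k}\bigg)_{a,k=1}^{d^2}
\]
is invertible. All its lower indices lie in $[0,J_0]$, because $P/S\ge d^3$. Each entry is a quotient of two positive integers not
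exceeding $J_0^{d^3}$. Hence $|\det\mathcal M_i|\ge J_0^{-C}$, and the entries of $\mathcal M_i$ and $\mathcal M_i^{-1}$ are at most
$J_0^C$ in absolute value. Define $Y_ix=\mathcal M_iy$, and let $G_i$ consist of rows $d,2d,\dots,d^2$ of $\mathcal M_i^{-1}$.
These matrices have the required properties. The entries of $W*x$ at the offsets $dS,2dS,\dots,d^3S$ of block $i$ form the vector
$\mu_iY_ix$.

\smallskip
{\it Step 2: loading constants.} Apply Lemma~\ref{linear} to $J'$ factors of $W'$ followed by $J_0$ filters $\delta_0+\delta_S$.
Take $B=-\|W\|_1$, and $e^{(j)}=0$ for $j\le J'$. For $j>J'$, an entry of $e^{(j)}$ at position $n$ contributes to the final sequence
with coefficient $1$ at position $n$, and with coefficient $0$ at all earlier positions. Solving this triangular system, we can arrange that
\[
h^{(J'+J_0)}_n=0\quad(n\le d_{J'}),\qquad h^{(J'+J_0)}_n=\s\big((W*x)_n+c_n\big)\quad(d_{J'}<n\le d_{J'+J_0}),
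\]
with arbitrarily prescribed constants $c_n$. All blocks lie in the second range.

In block $i$, take $c_n=\Lambda\mu_i$ at offset $0$, where $\Lambda$ will be chosen last. Take $c_n=\Gamma\mu_i$ at the offsets
$dS,2dS,\dots,d^3S$. At offset $d$ take $c_n=\Lambda_1\mu_i\bar t_i$, where $\bar t_i$ is the midpoint of $\mathcal I_i$. We fix
$\Lambda_1$ so large that
\[
t_i(x):=\bar t_i+\frac{(W*x)_{iP+d}}{\Lambda_1\mu_i}\in\mathcal I_i\qquad\text{for all $i$ and all }x\in\sph .
\]
At all other positions take $c_n=-\|W\|_1$, which makes the entry zero.

Let $v^i_a\ge0$, for $1\le i\le M$ and $0<a<P$, be bounded functions on $\sph$ that do not depend on $\Lambda$. We say that a layer $h$
{\it holds} $(v^i_a)$ if, after a translation by a multiple of $P$,
\[
h_{iP}=\Lambda\mu_i+O(1),\qquad h_{iP+a}=\mu_iv^i_a+o(1),\qquad h_n=o(1)\ \text{ outside the blocks},
\]
uniformly on $\sph$ as $\Lambda\to\infty$. Layer $J'+J_0$ holds $(Y_ix+\Gamma\one,\Lambda_1t_i(x),0,\dots,0)$ in the registers of
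block $i$, and zero at all offsets not divisible by $d$. One extra instruction \eqref{instr} with $k=l$ removes the factor $\Lambda_1$.

\smallskip
{\it Step 3: moves.} Suppose that $h$ holds $(v^i_a)$. Let $a,b\in\{1,\dots,P-1\}$ with $a\not\equiv b\pmod d$, and let $\gamma\ge0$ and
$\beta\in\RR$. Set $\beta_a=\beta$. For $c\ne a$, set $\beta_c=0$ if $d$ divides $c$, and $\beta_c=-\max_i\sup v^i_c$ otherwise. Put
\[
w=\delta_0-\gamma\,\delta_{a-b}+\Lambda^{-1}\sum_{c=1}^{P-1}\beta_c\,\delta_c .
\]
The sequence $\delta_P*w$ is supported in $\{0,\dots,2P\}$. So $2P$ layers produce, up to a translation by $P$, the sequence
\[
h'_n=\s\Big(h_n-\gamma h_{n-a+b}+\Lambda^{-1}\sum_{c=1}^{P-1}\beta_ch_{n-c}\Big).
\]
We call this operation a {\it move} from $b$ to $a$. The last term inside $\s$ tends to $\mu_i\beta_c$ if $n=iP+c$ with
$1\le i\le M$ and $0<c<P$, and tends to $0$ otherwise. The middle term is never positive. If $d$ divides $n$, then $d$ does not divide
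$n-a+b$, so $n-a+b$ is neither a marker nor a register. It follows that:
\begin{itemize}
\item the markers remain $\Lambda\mu_i+O(1)$, and the entries outside the blocks remain $o(1)$;
\item offset $a$ now holds $\s(v^i_a-\gamma v^i_b+\beta)$;
\item every other offset not divisible by $d$ now holds $0$;
\item a register at an offset $c\ne a$ keeps its content, provided that $h_{iP+c-a+b}=o(1)$.
\end{itemize}
We use three kinds of moves. The proviso holds for each of them.
\begin{enumerate}
\item[(a)] From a register to offset $1$, when all offsets not divisible by $d$ hold $0$. Here the proviso is immediate.
\item[(b)] From offset $1$ to offset $2$, when only offset $1$ and the registers hold nonzero values. Here $c-a+b\equiv-1\pmod d$,
and $-1\not\equiv0,1\pmod d$ because $d\ge3$.
\item[(c)] From $b\in\{1,2\}$ to a register, when only offset $b$ and the registers hold nonzero values. Here
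$c-a+b\not\equiv b\pmod P$ because $c\ne a$.
\end{enumerate}

\smallskip
{\it Step 4: instructions.} To execute \eqref{instr}, let $B$ bound the content $v_l$ of register $l$ in all blocks. A move (a) puts
$B-v_l$ at offset $1$. If the coefficient $\gamma$ in \eqref{instr} is nonnegative, a move (c) replaces $v_k$ by
\[
\s\big(v_k-\gamma(B-v_l)+\gamma B+\beta\big)=\s(v_k+\gamma v_l+\beta).
\]
If $\gamma<0$, a move (b) puts $B-(B-v_l)=v_l$ at offset $2$, and a move (c) replaces $v_k$ by $\s(v_k-|\gamma|v_l+\beta)$.
In both cases all offsets not divisible by $d$ hold $0$ afterwards.

The whole program thus ends at depth at most $J'+J_0+6P(L+1)$, which does not depend on $\Lambda$ and satisfies the stated bound.
The registers sit at positions divisible by $d$, so they survive downsampling. Divide those of block $i$ by $\mu_i$ and take $\Lambda$
large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{generate}]
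Constants in this proof depend only on $s$, $d$ and $S$. Put
\[
K=\lceil m^{1/12}\rceil,\qquad M=\lceil m/K\rceil,\qquad\ell=\lceil m^{1/4}\rceil .
\]
Assign $K$ of the atoms to each of $M$ blocks, adding zero atoms if necessary. We describe one program with $q=K+O(1)$ registers that,
started as in Lemma~\ref{parallel}, computes the atoms of block $i$ for each $i$. Note that $\Gamma\le m^C$.

\smallskip
{\it Arithmetic.} All data are bounded. A signed number $u$ is kept in two registers as $\s(u)$ and $\s(-u)$. To compute $\s$ of an affine
form, set a spare register to a large constant (take $k=l$ and $\gamma=-1$ in \eqref{instr}), add the terms one at a time, and subtract the
constant. Hence affine forms in $O(1)$ variables, the function $\s$, and truncation to an interval each take $O(1)$ instructions and
$O(1)$ reusable registers.

Let $\chi(t)=2\s(t)-4\s(t-\frac12)$ on $[0,1]$, and let $\chi^j$ be its $j$-th iterate. By \cite[Proposition 2 and its proof]{Yar17},
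\[
\Big|t^2-t+\sum_{j=1}^\ell4^{-j}\chi^j(t)\Big|\le4^{-\ell-1},\qquad0\le t\le1 .
\]
Since $uv=4(|u+v|/4)^2-4(|u-v|/4)^2$, we can multiply two numbers in $[-2,2]$ with error at most $2^{-\ell}$, using $O(\ell)$
instructions and $O(1)$ registers.

\smallskip
{\it Reading data.} The map $\chi^\ell$ sends each dyadic interval of length $2^{-\ell}$ affinely onto $[0,1]$. So for any finite list
$\rho_0,\rho_1,\dots$ in $[-2,2]$ there is, by induction, an interval of positive length on which
\[
\big|4\chi^{j\ell}(t)-2-\rho_j\big|\le2^{2-\ell}\qquad\text{for all }j .
\]
From any $t$ in this interval the program can read the list in order, with $O(\ell)$ instructions per item. Let $\mathcal I_i$ be the
interval for the list consisting of the entries of $G_i/\Gamma$, followed by the parameters in \eqref{atom} of the atoms of block $i$.
The common data $\alpha$ and $\zeta$ are built into the instructions.

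\smallskip
{\it The program.} First read $G_i/\Gamma$ and compute $x=\Gamma^2(G_i/\Gamma)(Y_ix/\Gamma)$, truncated to $[-1,1]^d$. The error is at
most $m^C2^{-\ell}$. Then treat the $K$ atoms in turn. For each, read its $O(1)$ parameters and evaluate \eqref{atom}, truncating the
inner product to a number $u\in[-1,1]$.

To evaluate $\zeta(u)$, use the Chebyshev expansion $\zeta=\sum_{j\le\sqrt m}\zeta_j\mathsf T_j$, in which $|\zeta_j|\le2$, and the
recurrence $\mathsf T_{j+1}=2u\mathsf T_j-\mathsf T_{j-1}$. Each step makes an error of at most $2^{1-\ell}$. After $k$ further steps,
this error has been multiplied by the Chebyshev polynomial of the second kind of degree $k$, whose modulus is at most $k+1$. By induction,
the error in $\mathsf T_j(u)$ is at most $j^22^{-\ell}\le1$ for large $m$, so all factors stay in $[-2,2]$. This takes $O(\sqrt m\,\ell)$
instructions and $O(1)$ registers.

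The rest of \eqref{atom} needs $O(1)$ operations. We have $\alpha\le m$, and $|\zeta'|\le m$ on $[-1,1]$ by Markov's inequality. So each
atom is computed with error at most $m^C2^{-\ell}$, which is below $\frac122^{-m^{1/5}}$ for large $m$. Add $s+2$ to make the result
positive, and store it in a register of its own.

The program has length $L\le CK\sqrt m\,\ell$. Apply Lemma~\ref{parallel} with $\epsilon=\frac122^{-m^{1/5}}$. Since $\HH_J$ contains the
constants, we obtain the required functions $\hat\phi_i$ at depth
\[
J\le\frac dS\Big(\frac mK+2\Big)(K+C)+CK^2\sqrt m\,\ell\le\frac dS\,m+Cm^{11/12}.\qedhere
\]
\end{proof}

\subsection{General error bounds}

Put $m(J)=\lfloor SJ/d-J^{12/13}\rfloor$. Then $m(J)\sim m_J\sim SJ/d$.

\begin{thm}\label{general}
Let $s\in\NN$, let $J$ be sufficiently large in terms of $s,d,S$, and let $m=m(J)$. For every $s$-atomic system $\phi_1,\dots,\phi_m$ there
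are a purely convolutional network of depth $J$ and functions $\hat\phi_i\in\HH_J$ such that, for all $1\le p\le\infty$, $f\in L_p(\sph)$
and $c\in\RR^m$,
\[
\Big\|f-\sum_ic_i\hat\phi_i\Big\|_p\le\Big\|f-\sum_ic_i\phi_i\Big\|_p+2^{-m^{1/5}}\sum_i|c_i| .
\]
\end{thm}

\begin{proof}
Since $m\le J$ and $11/12<12/13$, the network of Lemma~\ref{generate} has depth at most $J$ when $J$ is large. Further layers with filter
$\delta_0$ and zero bias leave its entries unchanged. The triangle inequality gives the bound.
\end{proof}

\subsection{Proving the main results}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $e_J$ be the infimum of $E_{r,p}(\HH_J)$ over all purely convolutional networks of depth $J$. For any $\omega'>\omega_*$,
Lemma~\ref{local} and Theorem~\ref{general} give
\[
e_J\le\omega'm^{-r/D}+Cm^22^{-m^{1/5}},\qquad m=m(J),
\]
for all large $J$. Together with \eqref{lower}, this yields
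\[
\limsup_{J\to\infty}\,(m_J+1)^{r/D}\dd_{m_J+1}\le\limsup_{J\to\infty}\,(m_J+1)^{r/D}e_J\le\omega_* .
\]
Because $S\le d$, the sequence $m_J+1$ takes every large integer value. So the upper limit of $m^{r/D}\dd_m$ is at most its lower limit
$\omega_*$. Hence $\omega=\omega_*$ exists and $e_J/\dd_{m_J+1}\to1$. Choose networks with $E_{r,p}(\HH_J)\le(1+1/J)e_J$.

Each layer has $S+1$ filter entries and, by \eqref{bias}, at most $2S+1$ bias parameters. There are $m_J+1\le J+2$ output coefficients.
The total is at most $(3S+3)J+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
For small $J$ take any purely convolutional network and $U_J=0$. For large $J$ put $m=m(J)$, and let $n$ be the largest integer with
$\dim\Pi_n\le m$. Then
\[
n\sim\Big(\frac{D!\,SJ}{2d}\Big)^{1/D}.
\]
The basis in Lemma~\ref{poly}(i), padded with zero functions, is a $1$-atomic system of size $m$. Theorem~\ref{general} gives a network
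and a linear map $\mathcal Sg=\sum_ic_i(g)\hat\phi_i$ from $\Pi_n$ to $\HH_J$, both independent of $r$ and $p$, with
\[
\|g-\mathcal Sg\|_\infty\le m^22^{-m^{1/5}}\|g\|_1 .
\]
Put $U_J=\mathcal SL_{\lfloor n/2\rfloor}$. By Lemma~\ref{known}(i),
\[
\|f-U_Jf\|_p\le C\big(n^{-r}+m^22^{-m^{1/5}}\big)\|f\|_{W^r_p}\le CJ^{-r/D}\|f\|_{W^r_p}.
\]

For $p=2$, apply $\mathcal S$ to the orthogonal projection of $f$ onto $\Pi_n$ instead. This gives
\[
E_{r,2}(\HH_J)\le(1+\lambda_{n+1})^{-r/2}+m^22^{-m^{1/5}}=(1+o(1))\Big(\frac{2d}{D!\,SJ}\Big)^{r/D}.
\]
The widths of an ellipsoid in a Hilbert space are its semi-axes \cite[Chapter IV]{Pinkus}. So $\dd_j=(1+\lambda_{k+1})^{-r/2}$ whenever
$\dim\Pi_k\le j<\dim\Pi_{k+1}$, and therefore $\omega=(2/D!)^{r/D}$. With \eqref{lower}, this proves \eqref{L2}.
\end{proof}

\section{Conclusion and Discussion}

For Sobolev classes on the sphere, the hypothesis spaces of one-channel deep CNNs attain the Kolmogorov width asymptotically, for all
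$r>0$ and $1\le p\le\infty$. This determines both the exponent and the constant for approximation by a fixed network in the architecture
of \cite{FFHZ}, and shows that its fully connected layers improve neither.

The results have three limitations. For $p\ne2$, the constant $\omega$ is characterized as a limit but not evaluated. The proof of
Theorem~\ref{thm1} gives no rate for its $o(1)$ term. Finally, as in \cite{FFHZ}, the sizes of the parameters are unrestricted, and our
biases are very large. We do not know whether the optimal constant can be reached with parameters of moderate size.

\end{document}
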